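# How Long Must a Document Be to Reveal Its ℓ₁-Novelty?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary-based detectors call a document novel when it has a large ℓ₁ sparse coding loss. A short document, however, is only a small sample of the word distribution whose novelty is of interest. We ask how accurately the loss of that distribution can be estimated from $n$ words, given a dictionary of $k\le m$ atoms over a vocabulary of size $m$. We determine the worst-case minimax error, up to constants, for all $n$, $m$ and $k$:

$$\min\left\{\sqrt{\frac{m}{n\ln(em/k)}},\ \frac1{1+\log^*m-\log^*(m/n)}\right\}.$$

In particular, when $n=k=m$ the error tends to zero, but only as $1/\log^*m$. For $k=m$, the same rate governs testing whether a distribution is a mixture of $k$ known distributions. At a small fixed separation $\epsilon$, this takes $m/\log^{(h)}m$ samples, where the logarithm is iterated $h=\Theta(1/\epsilon)$ times.

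## 1 Introduction

Breaking news often appears first in very short texts. Kasiviswanathan *et al.* [10, 11] detect it by maintaining a nonnegative dictionary $A$ and flagging a normalized document $y$ when

$$l(y,A)=\min_{x\ge0}\ \|y-Ax\|_1+\lambda\|x\|_1$$

is large. They apply this rule to tweets, which are far shorter than the vocabulary. At such lengths, sampling alone can look like novelty. If the only atom is uniform on $m$ words, then every document of at most $m/2$ words drawn from that atom receives the largest possible score.

We therefore treat a document as $n$ independent words from a distribution $p$, and ask how well any procedure can estimate $l(p,A)$. The answer is

$$\psi(n,m,k)=\min\left\{\sqrt{\frac m{n\Lambda}},\ \frac1H\right\},\qquad \Lambda=\ln\frac{em}k,\qquad H=1+\log^*m-\log^*\frac mn. \tag{1}$$

For $k=m$, the lower bound holds even when non-novel distributions are exact mixtures of the atoms. The number of words needed to detect novelty $\epsilon$ is then

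- $m/\log^{(\Theta(1/\epsilon))}m$ if $C/\log^*m\le\epsilon\le c$, and
- $\Theta(m/\epsilon^2)$ if $\epsilon\le c/\log^*m$.

So at fixed accuracy, novelty can always be detected from $o(m)$ words, although no fixed iterate of the logarithm describes the saving. Below accuracy $c/\log^*m$, scoring the observed frequencies is optimal.

**Related Work.** For the ℓ₁-distance to one known distribution, Valiant and Valiant [16] and Jiao *et al.* [9] obtained the rate $\sqrt{m/(n\ln n)}$ when $\ln n\asymp\ln m$. Canonne *et al.* [6] studied the corresponding tolerant testing problem. Aliakbarpour *et al.* [1] tested mixtures of two known distributions with $\Theta(\sqrt m/\epsilon^2)$ samples. They also proved an $\Omega(m/\log m)$ bound for a null hypothesis that is the convex hull of $O(m)$ known distributions. For general hulls of this size, we know of no earlier bounds inside the logarithmic gap between these lower bounds and the $O(m/\epsilon^2)$ cost of learning $p$. We show that neither end of that gap is correct at small fixed $\epsilon$. Convex null hypotheses in the Gaussian model were treated, up to logarithms, in [4].

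Several of our ingredients are borrowed. The upper bounds use domain splitting [7], deconvolution kernels [15], the passage from local algorithms to estimators [13], and a search for an almost empty range of scales, as in strong regularity [2]. A Poisson approximation related to Lemma 4.1 appears in [8]. The lower bounds use moment matching [12, 18], a variant of Špalek's dual polynomial [14], and the view of such polynomials as secret sharing schemes [5]. Our main construction composes these schemes inside a nonnegative dictionary, at constant additive cost per level.

## 2 Preliminaries

**Notation.** Fix $\lambda\in[0,1)$. The letters $c,C$ and the $O(\cdot)$ notation denote positive constants depending only on $\lambda$. Throughout, $n\ge1$, $m\ge2$ and $1\le k\le m$. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Thus $\log^*x=0$ for $x\le1$, and $\log^*(xy)\le\max\{\log^*x,\log^*y\}+O(1)$.

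A *dictionary* is a nonnegative matrix whose columns, the *atoms*, have ℓ₁-norm at most one. A *unit* atom has norm one. We write $\operatorname{dist}$ for ℓ₁-distance and $\operatorname{TV}$ for total variation distance.

**Background.** We use McDiarmid's inequality, Bernstein polynomials, and the following standard facts.

- **(F1)** Suppose a class of functions $f$ on $[m]$ has pseudo-dimension at most $k$ and satisfies $|f(i)|\le U_i$. For independent random signs $\varepsilon_i$, we have $\mathbb E\sup_f|\sum_i\varepsilon_if(i)|\le C(k\sum_iU_i^2)^{1/2}$ [17, Theorem 2.6.7 and Corollary 2.2.8].
- **(F2)** For a convex function with $(1/\mu)$-Lipschitz gradient, $t$ projected gradient steps of size $\mu$ on $[0,1]^M$ give suboptimality at most $M/(2\mu t)$ [3, Theorem 3.1].
- **(F3)** In a sample of $\operatorname{Poi}(\nu)$ words from $p$, the counts are independent $\operatorname{Poi}(\nu p_i)$ variables. Also, $\operatorname{TV}(\operatorname{Poi}(a),\operatorname{Poi}(b))\le|\sqrt a-\sqrt b|$.

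## 3 The Novelty of a Short Document

**Estimation Task.** The estimator knows the $m\times k$ dictionary and receives $n$ independent words from $p$. Define

$$\mathcal R(n,m,k)=\sup_A\ \inf_{\hat l}\ \sup_p\ \mathbb E|\hat l-l(p,A)|.$$

The score is positively homogeneous and 1-Lipschitz in ℓ₁. On distributions it lies in $[0,1]$, and we clip all estimates to that interval.

**Detection Task.** For unit atoms, a *test at separation $\epsilon$* distinguishes $p\in\operatorname{conv}A$ from $\operatorname{dist}(p,\operatorname{cone}A)\ge\epsilon$, with both error probabilities at most $1/3$. Measuring the distance to $\operatorname{conv}A$ instead changes $\epsilon$ by at most a factor of two.

**The Score as a Distance.** Unit atoms satisfy $\|Ax\|_1=\|x\|_1$ for $x\ge0$. Hence, for $y\ge0$,

$$l(y,A)=\lambda\|y\|_1+\min_{z\in\operatorname{cone}A}\sum_i\phi(y_i-z_i),\qquad\phi(t)=|t|-\lambda t\ge(1-\lambda)|t|. \tag{2}$$

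By Markov's inequality, an estimator with risk $(1-\lambda)\epsilon/6$ gives a test at separation $\epsilon$.

## 4 Estimating the Score

In this section, we give one estimator for each term of (1).

### 4.1 Debiasing Words Individually

**Lemma 4.1.** *There is a complex random variable $V$ with $\mathbb E|V|^2<\infty$ for which the following holds. For every $\omega\ge1$, there are signed measures $\kappa_0,\kappa_1,\dots$ on $[0,\infty)$ with $\int d\kappa_j=1$ and $\int d|\kappa_j|\le Ce^{\omega^2}$ such that, for every $\theta\ge0$ and $N\sim\operatorname{Poi}(\theta)$:*

1. *$\mathbb E\kappa_N$ is the law of $|\sqrt\theta+V/\omega|^2$;*
2. *$\mathbb E\big(\int|z-\theta|\,d|\kappa_N|(z)\big)^2\le Ce^{2\omega^2}(1+\theta)$.*

*Proof.* Let $V$ have a radial Schwartz density whose characteristic function $\chi$ is supported in the unit disc. The normalized square of the inverse Fourier transform of a small radial bump is such a density.

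Let $\mathcal K$ be the real radial function with Fourier transform $\chi(\xi/\omega)e^{|\xi|^2/4}$. The derivatives of this transform of order at most six have $L^1$-norm at most $Ce^{\omega^2}$. Therefore $|\mathcal K(w)|\le Ce^{\omega^2}(1+|w|)^{-6}$.

For $Y\in\mathbb C$, the image of $\mathcal K(w)\,dw$ under $w\mapsto|Y+w|^2$ depends only on $|Y|$. Let $\kappa_j$ be its average over $|Y|^2\sim\operatorname{Gamma}(j+1,1)$.

By the Poisson representation of the noncentral χ² law, taking $j=N$ gives $|Y|$ the law of $|\sqrt\theta+g|$, where $g$ is a standard complex Gaussian. Its characteristic function is $e^{-|\xi|^2/4}$. Convolving its density with $\mathcal K$ thus gives the density of $V/\omega$, which proves the first claim. The second follows from Jensen's inequality and

$$\big||\sqrt\theta+g+w|^2-\theta\big|\le C(1+\sqrt\theta)(1+|g|^2)(1+|w|^2).\qquad\square$$

**Theorem 4.2.** $\mathcal R(n,m,k)\le C\sqrt{m/(n\Lambda)}$.

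*Proof.* Scoring the empirical distribution has risk at most $\sqrt{m/n}$. We may therefore assume $\Lambda\ge4$, and also $m\le n\Lambda$.

Use $\operatorname{Poi}(\nu)$ words, where $\nu=n/2$. This exceeds $n$ with probability at most $2/n$, which the claimed bound absorbs. Let $N_i$ be the counts, $\theta_i=\nu p_i$ and $\omega^2=\Lambda/4$. Set

$$\hat l=\frac1\nu\inf_{x\ge0}\Big\{\sum_i\int|z-(Ax)_i|\,d\kappa_{N_i}(z)+\lambda\|x\|_1\Big\}.$$

With $\xi_i(t)=\int(|z-t|-|\theta_i-t|)\,d\kappa_{N_i}(z)$, we have $\nu|\hat l-l(p,A)|\le\sup_x|\sum_i\xi_i((Ax)_i)|$. Lemma 4.1 bounds the total bias by

$$\sum_i\sup_t|\mathbb E\xi_i(t)|\le C\sum_i\big(\sqrt{\theta_i}/\omega+\omega^{-2}\big)\le C\sqrt{mn/\Lambda}.$$

For each $z$, the integrand defining $\xi_i$ is monotone in $t$ and bounded in absolute value by $|z-\theta_i|$. Thus $\xi_i=\xi_i^+-\xi_i^-$, where both functions are continuous, nondecreasing, and bounded in absolute value by $U_i=\int|z-\theta_i|\,d|\kappa_{N_i}|$.

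Each set $\{x\in\mathbb R^k:\xi_i^\pm((Ax)_i)>r\}$ is a possibly trivial open half-space. Any $k+1$ of these give fewer than $2^{k+1}$ membership patterns. So, given the counts, both classes $\{i\mapsto\xi_i^\pm((Ax)_i)\}$ have pseudo-dimension at most $k$. By symmetrization and (F1), the centered supremum has expectation at most

$$Ce^{\Lambda/4}\sqrt{k(m+n)}\le Ce^{-\Lambda/4}\sqrt{mn(1+\Lambda)}\le C\sqrt{mn/\Lambda}.\qquad\square$$

### 4.2 Debiasing Words Jointly

**Proof Flow.** If all code coefficients are bounded, the score is close to a polynomial whose complexity is independent of the dimension (Lemma 4.3). This polynomial can be estimated with exponentially small failure probability (Lemma 4.4). That lets us enumerate all choices of the few very large coefficients. The coefficients in between are discarded, at a scale where they carry little mass.

In the next two lemmas, $A$ is a nonnegative $M\times M$ matrix with all row and column sums at most one, and $\beta\in[0,1]^M$. Both $A$ and $A^\top$ are then nonexpansive in ℓ₁, ℓ₂ and ℓ∞.

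A *formula* is a tree whose leaves are a vector variable $w$ or constants in $[-1,1]^M$. Its gates are addition, coordinatewise multiplication, and multiplication by $A$ or $A^\top$. Its size is its number of nodes.

**Lemma 4.3.** *Let $G(w)=\min_{z\in[0,1]^M}\|w-Az\|_1+\langle\beta,z\rangle$. For $0<\eta\le1/2$, there is a formula $\Phi$ of size $2^{2^{O(\eta^{-2})}}$ such that $|\langle\mathbf1,\Phi(w)\rangle-G(w)|\le\eta M$ on $[-1,1]^M$.*

*Proof.* Put $\mu=\eta/2$. Replace each absolute value by $\varrho(r)=\max_{|u|\le1}(ur-\mu u^2/2)$, which lies in $[|r|-\mu/2,|r|]$. Writing $\Pi$ for coordinatewise clipping, projected gradient descent becomes

$$z_0=0,\qquad z_{j+1}=\Pi_{[0,1]}\big(z_j+A^\top\Pi_{[-\mu,\mu]}(w-Az_j)-\mu\beta\big).$$

By (F2), after $t=\lceil4/\eta^2\rceil$ steps the smoothed objective is within $\eta M/2$ of $G(w)$.

Replace the two clipping functions and $\varrho$, all 1-Lipschitz, by Bernstein polynomials with error $\delta=\eta2^{-t-3}$ on $[-4,4]$. The ℓ∞-errors of the iterates satisfy $e_{j+1}\le2e_j+2\delta$. By induction, all arguments stay in $[-4,4]$, and the final objective changes by at most $(2e_t+\delta)M\le\eta M/2$.

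The polynomials have degree $O(\delta^{-2})$ and coefficients of magnitude $2^{O(\delta^{-2})}$. Each step therefore multiplies the formula size by at most $2^{O(\delta^{-2})}$. $\square$

For a number $T$, write $T^+=2^{2^{2^{2^T}}}$.

**Lemma 4.4.** *Let $p$ be a distribution on $[M]$, let $\sigma>0$, and put $v_i=\min\{\sigma p_i,1\}$. For a known vector $h\ge0$, define*

$$F_{T,h}=\min_{z\in[0,T]^M}\|v-A(h+z)\|_1+\langle\beta,h+z\rangle.$$

*If $T$ is at least an absolute constant $T_*$, then $\operatorname{Poi}(\sigma)$ words suffice to estimate $F_{T,h}$ within $3M/T$, with failure probability at most $2\exp(-M/\sqrt{T^+})$.*

*Proof.* Let $q=\min\{Ah,\mathbf1\}$ coordinatewise. Since $v\le\mathbf1$,

$$F_{T,h}=\|Ah-q\|_1+\langle\beta,h\rangle+T\,G\big((v-q)/T\big). \tag{3}$$

Take $\Phi$ from Lemma 4.3 with $\eta=T^{-2}$, and let $s$ be its size. Split the sample randomly into $s$ parts. The counts $N_i^{(j)}$ are independent $\operatorname{Poi}(\sigma p_i/s)$ variables.

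Apply Lemma 4.1 with $\omega=C\sqrt s\,T$, and put

$$\hat v_i^{(j)}=\int\min\{sz,1\}\,d\kappa_{N_i^{(j)}}(z).$$

The map $r\mapsto\min\{sr^2,1\}$ is $2\sqrt s$-Lipschitz. Hence the common mean $\tilde v$ of these vectors lies in $[0,1]^M$ and satisfies $\|\tilde v-v\|_\infty\le1/T$.

Substitute $(\hat v^{(j)}-q)/T$ for the $j$th occurrence of $w$ in $\Phi$, and let $X$ be the sum of the output coordinates. The formula is affine in each occurrence separately, so $\mathbb EX=\langle\mathbf1,\Phi((\tilde v-q)/T)\rangle$. This is within $2M/T^2$ of $G((v-q)/T)$.

All leaves are bounded by some $B=e^{O(sT^2)}\ge2$. By induction, a subformula of size $r$ has ℓ∞-norm at most $B^r$, and changing one entry of one leaf changes it by at most $2B^r$ in ℓ₁. McDiarmid's inequality gives

$$\Pr\big[|X-\mathbb EX|>M/T^2\big]\le2\exp\big(-M/(2sT^4B^{2s})\big).$$

Finally, $2sT^4B^{2s}\le2^{2^{2^{O(T^4)}}}\le\sqrt{T^+}$ for large $T$. Use $X$ in place of $G$ in (3). $\square$

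**Theorem 4.5.** $\mathcal R(n,m,k)\le C/H$.

*Proof.* We may assume that $H$ is large. By discarding words, we may also assume $n\le m$. Put

$$J=\lfloor H/10\rfloor,\quad M=3m,\quad\sigma=n/J,\quad T_0=\max\{T_*,JM/\sigma\},\quad T_{j+1}=T_j^+.$$

Then $\log^*(T_J^2)\le\log^*(m/n)+5J+O(1)<\log^*m$, so $M\ge T_J^2$.

*Preprocessing.* Atoms of norm at most $\lambda$ can be deleted without changing the score. Rescale each remaining atom $A_j$ to unit norm, and give its coefficient the cost $\beta_j=\lambda/\|A_j\|_1$, computed before rescaling.

Let $n_i$ be the counts among the first $\lfloor n/2\rfloor$ words. Split word $i$ into $1+n_i+\lfloor\sum_jA_{ij}\rfloor$ equal parts, in both $p$ and $A$. This preserves the score, makes all row sums at most one, and leaves at most $M$ words. Pad the matrix with zeros to size $M\times M$. The remaining words simulate samples from the split distribution $p'$.

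Since $\mathbb E(1+n_i)^{-1}\le2/(np_i)$, we have $\mathbb E\|p'\|_2^2\le2/n$. Let $v=\min\{\sigma p',\mathbf1\}$ and $F=\min_{x\ge0}\|v-Ax\|_1+\langle\beta,x\rangle$. Then

$$\mathbb E|F/\sigma-l(p,A)|\le\mathbb E\sum_i(p_i'-1/\sigma)_+\le\sigma\,\mathbb E\|p'\|_2^2\le2/J. \tag{4}$$

*The estimator.* For $0\le j<J$, let $\mathcal H_j$ consist of the nonnegative integer vectors with sum at most $M$ and at most $M/T_{j+1}$ nonzero entries. Counting supports and partial sums gives $|\mathcal H_j|\le(eT_{j+1})^{2M/T_{j+1}}$.

Take $\operatorname{Poi}(\sigma)$ of the remaining words, which are available except with probability $2/J$. Apply Lemma 4.4 to this one sample for every pair $(j,h)$, and return

$$\hat l=\frac1\sigma\min_{0\le j<J}\ \min_{h\in\mathcal H_j}\hat F_{T_j,h}.$$

All the estimates are accurate to $3M/T_0\le3\sigma/J$, except with probability

$$\sum_j2|\mathcal H_j|e^{-M/\sqrt{T_{j+1}}}\le2Je^{-M/T_J}\le1/J.$$

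*Choosing a scale.* Every $F_{T_j,h}$ is at least $F$. Take an optimal code $x$ for $F$ that vanishes on the zero columns. It satisfies $\|x\|_1=\|Ax\|_1\le2\|v\|_1\le2\sigma\le M$.

For some $j<J$, the entries of $x$ in $(T_j,T_{j+1}]$ sum to at most $2\sigma/J$. Delete them, and round the entries above $T_{j+1}$ down to integers. The rounding removes mass at most $M/T_{j+1}\le\sigma/J$. The result has the form $h+z$ with $h\in\mathcal H_j$ and $z\in[0,T_j]^M$. Hence $F_{T_j,h}\le F+3\sigma/J$. Together with (4), this bounds the risk by $O(1/J)$. $\square$

**Running Time.** Both theorems are statistical statements. The first estimator minimizes a nonconvex function and the second enumerates $\mathcal H_j$. We do not claim polynomial running time for either.

## 5 Matching Lower Bounds

In this section, we build dictionaries on which these rates cannot be improved.

**Proof Flow.** We hide one bit under $d$ layers of secret sharing. Each layer turns a leakage of $2^{-D}$ into roughly $2^{-2^{\sqrt D}}$, so about $\log^*k$ layers hide the bit from the sample. The sparse coding program can still decode it. Each layer adds only constant mass to the document, so normalization leaves a gap of order $1/d$. A separate noise construction supplies the factor $\Lambda$.

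### 5.1 The Hard Dictionary

**Lemma 5.1.** *For integers $D\ge1$ and $B\ge5$, there are laws $\mu_0$ on $[0,BD^4]$ and $\mu_1$ on $[1,BD^4]$ with equal moments up to order $D$, common mean at most $3$, and $\mu_0(\{0\})\ge1-4/(B-1)$.*

*Proof.* On the nodes $\{0,1\}\cup\{Bj^4:1\le j\le D\}$, take the divided-difference weights $w_z\propto\prod_{z'\ne z}(z-z')^{-1}$, normalized by $w_0=1$. They annihilate polynomials of degree at most $D$, and $w_1<0$. Moreover,

$$|w_{Bj^4}|=\frac1{Bj^4-1}\cdot\frac{2(D!)^2}{(D-j)!(D+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{2^{2-j}}{Bj^4-1}.$$

Thus $\sum_{z>1}|w_z|\le4/(B-1)$ and $\sum_{z>1}z|w_z|\le5$. The positive and negative parts of $w$ have a common mass $S\ge1$. Normalize them to obtain $\mu_0$ and $\mu_1$. Their common mean is at most $(S+5)/(2S)\le3$. $\square$

**Lemma 5.2.** *There is an absolute $\delta_*>0$ such that the following holds for every integer $K\ge1$, every $b\ge1$ and $0<\delta\le\delta_*$. There are a vocabulary of at most $K+1$ words, including $L\ge cK$ words called leaves, a dictionary $A$ of at most $K$ unit atoms, and random nonnegative vectors $y^0,y^1$ with these properties.*

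*(a) Off the leaves, both vectors equal one fixed vector. In each, half the leaf entries are $(b+1)/L$ and half are $(b-1)/L$. Their common mass $W$ satisfies*
$$b\le W\le b+C\big(1+(\log^*K-\log^*(1/\delta))_+\big).$$

*(b) Each of the events $y^0\in\operatorname{cone}A$ and $\operatorname{dist}(y^1,\operatorname{cone}A)\ge1/6$ has probability at least $0.95$.*

*(c) Suppose each leaf independently emits an observation with law $P_+$ or $P_-$ according to its entry, where $\operatorname{TV}(P_+,P_-)\le\delta$. Then the joint laws of the observations under $y^0$ and $y^1$ are within $0.01$ in total variation.*

*Proof.* Put $1/\delta_*=2^{2^{200}}$. If $K<1/\delta_*$, use two leaves, $y^0=(b+1,b-1)/2$, $y^1=(b-1,b+1)/2$, and one atom proportional to $y^0$. Pairing with $(-1,1)$ shows that $y^1$ is at distance at least one from the cone. The other claims are immediate. From now on, assume $K\ge1/\delta_*$.

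*Parameters.* Let $D_0$ be the largest power of four not exceeding $\log_2\min\{K,1/\delta\}$. Put $Q_j=2^{j+14}$ and $R_0=1$. For $j\ge1$, put

$$D_j=2^{\sqrt{D_{j-1}}},\qquad R_j=D_j^5,$$

and let $N_j$ be the least power of $Q_{j-1}$ that is at least $(R_jQ_j)^{Q_j^4+2}$. Induction gives $\sqrt{D_{j-1}}\ge100Q_j^4$. Hence

$$R_{j-1}\mid N_j,\qquad\log_2(R_jN_j)\le7Q_j^4\sqrt{D_{j-1}}\le D_{j-1}/10. \tag{5}$$

Let $d\ge1$ be the first index with $D_d\ge2\log_2K$. Since $D_{j+2}\ge2^{D_j}$,

$$d\le C\big(1+(\log^*K-\log^*(1/\delta))_+\big). \tag{6}$$

By (5), $R_d\prod_{j\le d}N_j\le K^{2/5}$. We can therefore choose a multiple $M_d$ of $R_d$ so that the recursion $M_{j-1}=N_jM_j$ gives $2^{-17}K\le M_0\le2^{-16}K$.

*Cells and slots.* Level $j\in\{0,\dots,d\}$ has $M_j$ *cells*, grouped into *blocks* of $R_j$. For $j\ge1$, each block also has $R_j$ *slots*. Each slot has its own $N_j$ *children*, which are cells of level $j-1$ forming whole blocks.

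A *list* at level $j$ is a subset of $[R_j]\times[Q_j]$ of size at most $Q_j^4$. The pair $(r,a)$ refers to cell $r$ of the block and symbol $a$. There are at most $N_j$ lists. Using the Hadamard code over $\mathbb F_{Q_{j-1}}$, assign them codewords $\operatorname{code}(S)\in[Q_{j-1}]^{N_j}$, any two of which agree in a $1/Q_{j-1}$ fraction of positions.

*Secrets.* Each cell $r$ of level $j$ holds a secret $s_r\in[Q_j]$. At level $d$, all secrets are $1$ for $y^0$ and $2$ for $y^1$. The others are generated downward, independently in each block given its secrets:

1. Take the laws of Lemma 5.1 with $D=D_j$ and $B=5Q_j^2$. Independently draw $Z_{ra}\sim\mu_1$ if $a=s_r$, and $Z_{ra}\sim\mu_0$ otherwise.
2. Each slot $t$ forms a *raw list* by including each pair $(r,a)$ independently with probability $Q_j^2Z_{ra}/R_j\le1$.
3. The list $S_t$ is the raw list if that has size at most $Q_j^4$, and is empty otherwise. The children of $t$ receive the secrets $\operatorname{code}(S_t)$.

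*Words.* A cell of level $j$ owns $2Q_j$ words, and a slot owns one word. There is also a reserve word $*$. The leaves are the words of level $0$, so $L=2Q_0M_0\ge K/4$.

For each level, fix vectors $h_a\in\{\pm1\}^{2Q_j}$, $a\in[Q_j]$, orthogonal to each other and to $\mathbf1$. *Height $f$* means entries $f/(2Q_jM_j)$ on a cell of level $j$, and entry $f/M_j$ on a slot of level $j$.

The vectors $y^0,y^1$ have entry $1/8$ at $*$ and the following heights.

| Location | Height |
|---|---|
| Cell $r$ of level $0$ | $b-h_{s_r}$ |
| Cell of level $1,\dots,d-1$ | $2$ |
| Cell of level $d$ | $1+h_1$ |
| Slot | $1$ |

Their mass lies between $b$ and $b+3d$, so (6) proves (a).

*Atoms.* Put $b_0=b$ and $b_j=1$ for $j\ge1$. For each slot $t$ of level $j$, list $S$, and option $o\in S\cup\{\perp\}$, create an atom $(t,S,o)$ with

- height $1$ on $t$;
- height $b_{j-1}-h_{\operatorname{code}(S)_i}$ on the $i$th child of $t$;
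- height $1+h_a$ on cell $r$ of the block of $t$, if $o=(r,a)$.

Its other entries are zero. Add the atoms $e_*$ and $e_*+e_i$ for every word $i\ne*$, where $e_i$ is a standard basis vector. All atoms are nonnegative. Normalizing them does not change their cone, so we compute with them as written.

Each slot has at most $N_j$ atoms. Hence there are at most $(2^{15}+5)M_0\le K$ atoms, and at most that many words.

*Representing $y^0$.* Fix a block and omit the subscript $j$. Join slot $t$ to cell $r$ if $(r,s_r)$ is in the raw list of $t$, and keep this edge with probability $1/Z_{rs_r}$. The kept edges are independent, each with probability $Q^2/R$.

Give each edge weight $Q^{-2}$. Every vertex load has mean one and standard deviation at most $1/Q$. Reducing weights until all loads are at most one loses expected weight at most $2R/Q$. A raw list has expected size at most $3Q^3$, so deleting the edges of slots with overlong lists loses at most another $3R/Q$.

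Use the atom $(t,S_t,(r,s_r))$ with the remaining weight of edge $tr$. Bring the total weight of each slot to one with the atom $(t,S_t,\perp)$. Slots and leaves are now reproduced exactly. Every other cell $r$ lacks only the height $(1-\operatorname{load}_r)(1+h_{s_r})$.

Off $*$, the residual is thus nonnegative, with expected mass at most $\sum_{j\ge1}5/Q_j=5\cdot2^{-14}$. With probability at least $0.95$, this mass is at most $1/8$. The atoms containing $*$ then complete an exact representation.

*Separating $y^1$.* Call a cell *sound* if it is at level $0$, or if $Z_{ra}=0$ for all $a\ne s_r$. A cell of level $j\ge1$ is unsound with probability at most $1/Q_j$. Let $g_t$ be the fraction of sound children of slot $t$.

Define a vector $u$ with entries

- $1/b_j-h_{s_r}$ on a sound cell $r$ of level $j$, and $0$ on unsound cells;
- $-(1+g_t+1/Q_{j-1})$ on a slot $t$ of level $j$;
- $-2$ at $*$.

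All entries lie in $[-3,2]$. In particular, $u$ has nonpositive inner product with the atoms containing $*$. By orthogonality, $M_j$ times its inner product with the atom $(t,S,o)$ equals

$$-1-\frac1{Q_{j-1}}+\frac{\#\{\text{sound children }i:\operatorname{code}(S)_i=s_i\}}{N_j}+\mathbb 1\big[o=(r,a),\ r\text{ sound},\ a\ne s_r\big].$$

If $S=S_t$, the last term vanishes, because a pair with $Z_{ra}=0$ is never listed. If $S\ne S_t$, the third term is at most $1/Q_{j-1}$. In both cases the expression is nonpositive.

Let $G_j$ be the fraction of sound cells at level $j$. Summing over cells, slots and $*$ gives

$$\langle u,y^1\rangle=G_d+\sum_{j=0}^{d-1}\Big(2G_j-1-G_j-\frac1{Q_j}\Big)-\frac14\ \ge\ \frac34-2^{-13}-\sum_{j=1}^d(1-G_j).$$

The last sum has expectation at most $2^{-14}$. So $\langle u,y^1\rangle\ge1/2$ with probability at least $0.95$. Since $\|u\|_\infty\le3$, this proves (b).

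*Indistinguishability.* We claim that changing the secrets of a block of level $j$ changes the law of the observations beneath it by at most $2^{-D_j/2}$ in total variation. At level $0$, the change is at most $2Q_0\delta\le2^{-D_0/2}$.

For the inductive step, let $P_S$ be the law beneath a slot with raw list $S$. Write $P_S=P_\emptyset+E_S$. By induction and (5), the signed measure $E_S$ has total absolute mass at most

$$2N_j2^{-D_{j-1}/2}\le1/(4R_j).$$

The law beneath the block is the expectation of the tensor product of $P_\emptyset+E_S$ over its slots. Expand this product according to the set $\mathcal T$ of slots that contribute an $E$-factor.

The probability that the slots in $\mathcal T$ receive specified raw lists is a product over pairs $(r,a)$. Each factor is the expectation of a polynomial of degree $|\mathcal T|$ in $Z_{ra}$. By Lemma 5.1, the terms with $|\mathcal T|\le D_j$ do not depend on the secrets. The other terms have total absolute mass at most $\sum_{i>D_j}4^{-i}\le2^{-D_j/2}$. This proves the claim.

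There are at most $2^{-16}K$ independent blocks at level $d$, and $2^{-D_d/2}\le1/K$. This proves (c). $\square$

**Theorem 5.3.** *Some $m\times k$ dictionary of unit atoms admits no test with $n$ words at separation $c\,\psi(n,k,k)$. Consequently, $\mathcal R(n,m,k)\ge c\,\psi(n,k,k)$.*

*Proof.* Apply Lemma 5.2 with

$$K=\min\{k,m-1\},\qquad\delta=\delta_*\min\{1,\sqrt{n/k}\},\qquad b=C_1\max\{1,\sqrt{n/k}\}.$$

Pad with unused words and repeated atoms. By (a), $W=O(1/\psi(n,k,k))$.

Observe independent Poisson counts with mean vector $100ny/W$, where $y$ is $y^0$ or $y^1$. Counts off the leaves carry no information. By (F3), the two laws at a leaf are within $20\sqrt{n/L}/b$, which is at most $\delta$ for large $C_1$. By (c), every rule for distinguishing the two cases has error probabilities summing to at least $0.99$.

Suppose a test at separation $1/(6W)$ exists. With probability at least $0.97$, the counts contain $n$ words. Shuffle the words and give the first $n$ to the test. They are independent draws from $y/W$. By (b), the errors sum to at most $2(1/3+0.05+0.03)<0.99$, a contradiction. $\square$

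**Remark.** Theorems 4.2, 4.5 and 5.3 show that, for $k=m$, the smallest separation detectable for every dictionary is of order $\psi(n,m,m)$. When $m/n=\log_2^{(h)}m$ and $h<\log^*m$, we have $H=h+1$. This gives the sample sizes stated in Section 1.

### 5.2 Vocabularies Larger than the Dictionary

**Lemma 5.4.** *For every $\gamma>0$, there is a real random variable $\zeta$ with $\Pr[\zeta\ne1]\le\gamma$ and $\mathbb E\zeta^4<\infty$ such that, for all $\theta,\tau>0$,*

$$\operatorname{TV}\Big(\mathbb E\operatorname{Poi}\big(\theta(1+\tau\zeta)^2\big),\ \mathbb E\operatorname{Poi}\big(\theta(1-\tau\zeta)^2\big)\Big)\le C_\gamma e^{-c_\gamma/(\theta\tau^2)}.$$

*Proof.* For a large constant $B$, consider the even function

$$\Gamma(z)=\frac1{(z^2-1)(1-z^2/B^2)(4-z^2/B^2)\cos(z/B)}.$$

Its poles are real and simple, and its residues satisfy $r_{-z}=-r_z$. As $B\to\infty$, $r_1\to1/8$. At every pole other than $\pm1$, we have $|r_z|=O(B^{-1}|z/B|^{-6})$. Let $\zeta$ have law proportional to the positive residues. For large $B$, it has the first two properties.

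Given a set $S$ of nonnegative integers, put $\xi=\sqrt\theta(1+\tau z)$ and $f(z)=\sum_{j\in S}e^{-\xi^2}\xi^{2j}/j!$. This function is entire, and

$$|f(z)|\le e^{|\xi|^2-\operatorname{Re}\xi^2}=e^{2\theta\tau^2(\operatorname{Im}z)^2}.$$

Integrate $f\Gamma$ around the strip $|\operatorname{Im}z|\le t$, where $t\ge B$. The vertical sides, taken at $\operatorname{Re}z=\pm j\pi B$, contribute nothing as $j\to\infty$. On the horizontal sides, $|\cos(z/B)|\ge e^{t/B}/3$. Hence

$$|\mathbb Ef(\zeta)-\mathbb Ef(-\zeta)|\le C_\gamma e^{2\theta\tau^2t^2-t/B}.$$

Take $t=1/(4B\theta\tau^2)$. If this is less than $B$, the claim holds after enlarging $C_\gamma$. $\square$

**Theorem 5.5.** *For all $n\ge1$, $m\ge2$ and $1\le k\le m$,*

$$c\,\psi(n,m,k)\le\mathcal R(n,m,k)\le C\,\psi(n,m,k).$$

*Proof.* The upper bound combines Theorems 4.2 and 4.5. If $m/k$ is bounded, or if $m/n\ge(m/k)^2$, then $\psi(n,k,k)\ge c\,\psi(n,m,k)$ and Theorem 5.3 gives the lower bound. In the second case, this uses $k/n\ge\sqrt{m/n}\ge1$.

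We may therefore assume that $\rho=\lfloor m/(k+1)\rfloor$ exceeds a large constant $\rho_*$, and that $m/n\le16\rho^2$. We will choose a small constant $c_1$ first and $\rho_*$ afterwards. Apply Lemma 5.2 with

$$K=k,\qquad\delta=1/\rho,\qquad b=\frac{1+\tau^2}{2\tau},\qquad\text{where }\tau=c_1\min\big\{1,\sqrt{m/(n\Lambda)}\big\}.$$

Then $1/(2\tau)\le W\le1/\tau+CH=O(1/\psi(n,m,k))$.

*Adding noise.* Split every word into $\rho$ equal copies, in both the atoms and $y\in\{y^0,y^1\}$. A copy of a leaf has entry $(1\pm\tau)^2/(2\tau L\rho)$. Replace it by $(1\pm\tau\zeta)^2/(2\tau L\rho)$, using independent variables from Lemma 5.4 with $\gamma=(1-\lambda)/12$.

If more than $2\gamma\rho$ copies of a leaf have $\zeta\ne1$, undo all changes to that leaf. This happens with probability at most $e^{-c\rho}$. Call the resulting vector $\tilde y=y+e$.

*Indistinguishability.* Observe Poisson counts with means $100n\tilde y/W$. At a copy of a leaf, the parameter of Lemma 5.4 is $\theta=100n/(2\tau L\rho W)\le Cn/m$. The two laws of the $\rho$ counts at a leaf are therefore within

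$$C\rho e^{-c\Lambda/c_1^2}+2e^{-c\rho}\le1/\rho,$$

for small $c_1$ and large $\rho_*$, since $\rho\le e^\Lambda$. So (c) applies.

*Separation.* Put $\Sigma_1=\sum_ie_i$ and $\Sigma_2=\sum_i\phi(e_i)$. If $y\in\operatorname{cone}A$, then (2) gives

$$l(\tilde y,A)-\lambda\|\tilde y\|_1\le\Sigma_2.$$

Suppose instead that $\operatorname{dist}(y,\operatorname{cone}A)\ge1/6$. For $z\in\operatorname{cone}A$, the residual $r=y-z$ is constant on the copies of each word. At most a $2\gamma$ fraction of those copies are perturbed. Since $\phi$ is 2-Lipschitz,

$$\sum_i\phi(r_i+e_i)\ge\Sigma_2+(1-\lambda-6\gamma)\|r\|_1\ge\Sigma_2+\frac{1-\lambda}{12}.$$

By (a), the law of $(\Sigma_1,\Sigma_2)$ does not depend on $y$. Before undoing changes, the variables $L\rho e_i$ are independent given $y$ and have bounded second moments, because $\mathbb E\zeta^4<\infty$. Undoing adds at most $Ce^{-c\rho}/L^2$ to the variance of each leaf's contribution. Thus the means $a_1,a_2$ of $\Sigma_1,\Sigma_2$ are $O(1)$, uniformly in $\tau$, and the variances are $O(1/\rho)$.

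With probability $0.99$, both sums are within $O(\rho^{-1/2})$ of their means. For small $c_1$, this also gives $\|\tilde y\|_1=W+\Sigma_1\ge W/2$. Put $p=\tilde y/\|\tilde y\|_1$. On this event and those in (b), the quantity $(W+a_1)(l(p,A)-\lambda)$ is

- at most $a_2+O(\rho^{-1/2})$ under $y^0$;
- at least $a_2+(1-\lambda)/12-O(\rho^{-1/2})$ under $y^1$.

For large $\rho_*$, the scores in the two cases lie on opposite sides of a fixed interval of length $c/W$. An estimator with risk at most $c/(6W)$ would distinguish them, as in Theorem 5.3, with errors summing to at most $2(1/3+0.05+0.01+0.03)<0.99$. This contradicts (c). $\square$

## 6 Conclusion

We determined how accurately a document of given length reveals its ℓ₁-novelty, for every dictionary size up to the size of the vocabulary. The logarithmic gain available for a single reference distribution shrinks to $\ln(em/k)$ as atoms are added. A second gain, governed by $\log^*$, survives even when $k=m$.

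The rates are worst-case over dictionaries, and our lower-bound constants are far too small to predict performance on real text. Three questions remain open: whether polynomial-time estimators attain (1), what the rate is when $k\gg m$, and which conditions on a learned dictionary restore the full logarithmic gain.
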